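\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,bm,booktabs,url}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rep}[1]{^{\langle #1\rangle}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

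\title{Closed-form alpha-beta centroids\\ of real and complex matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alpha-beta divergence was recently extended to complex vectors by Cruces, who obtained its centroid in closed form and left the case of general matrices for later work. This paper gives a matrix extension with a closed-form centroid for every matrix size and every pair of real hyperparameters. The divergence reduces to that of Cruces for a single column, to Amari's alpha-beta divergence for positive definite matrices, and to half the squared Frobenius distance for unit hyperparameters. For any distribution of finite mean distortion, its centroids follow from one singular value decomposition and a water-filling step. We determine exactly when a centroid exists and when it is unique, which also completes the vector theorem, and we solve the problem under a rank constraint or under bounds on the singular values. Two further results explain the choice of divergence. The direct transcription of the vector formula to polar factors is non-negative only for $0\le\alpha\beta\le2$. Among the families that share the inner-product structure of the vector divergence, the proposed one is singled out by non-negativity and consistency with the known cases.
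\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{entroids} are the representatives that minimize a mean distortion, and their computation is the basic step of averaging, quantization and clustering algorithms \cite{Banerjee}. A divergence is much easier to use in these tasks when its centroid is explicit.

The alpha-beta (AB) family \cite{AB} joins the Euclidean, Kullback-Leibler (KL), Itakura-Saito (IS), Hellinger and log-Euclidean divergences of non-negative data through two hyperparameters. For positive definite matrices it has a log-determinant version \cite{logdet} and a trace version due to Amari \cite{Amari}, whose centroid is a matrix power mean. Cruces \cite{Cruces} extended the family to complex vectors. His main result \cite[Theorem~1]{Cruces} expresses the centroid of a random vector with finitely many values through a power mean of the norms and a Jensen gap that measures misalignment. An extension to general complex matrices is announced there as ongoing work, without a definition, and we are not aware of one having appeared.

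Two general methods are close to this problem. Nielsen \cite{Nielsen} describes the centroid of a Bregman divergence restricted to a curved set as a projection onto that set, which then has to be computed in each case. Wang \cite{Wang}, in a line of work that includes \cite{Lewis,DT}, reduces nearness problems for a large class of invariant matrix divergences to problems on eigenvalues or singular values. That reduction concerns a single target matrix. The mean distortion considered here is in general not the divergence from a single matrix plus a constant.

We extend the centroid theorem of \cite{Cruces} to $m\times n$ matrices on the whole $(\alpha,\beta)$ plane. Theorem~\ref{thm:main} gives the full set of minimizers for an arbitrary distribution, with or without spectral constraints. It contains the vector centroid of \cite{Cruces}, the positive definite centroid of \cite{Amari} and the Eckart-Young approximation \cite{EY} as special cases. It also gives necessary and sufficient conditions for existence and for uniqueness, both of which can fail even for vectors. Much of the difficulty lies in the definition, since the evident matrix formulas take negative values. Proposition~\ref{prop:polar} locates this failure, and Theorem~\ref{thm:unique} characterizes the definition that we adopt.

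\section{Notation}

Vectors and matrices are written in bold, with entries in $\F=\R$ or $\mathbb{C}$. Transposing if necessary, we work in $\F^{m\times n}$ with $m\ge n$. We write $\langle\bP,\bQ\rangle=\re\tr(\bQ^H\bP)$, $|\bP|=(\bP^H\bP)^{1/2}$ and $[x]_+=\max\{x,0\}$. The singular values $\sigma_1(\bP)\ge\dots\ge\sigma_n(\bP)$ form the vector $\bm\sigma(\bP)$, and their sum is the nuclear norm $\|\bP\|_*$.

The deformed logarithm and exponential \cite{Naudts} are
\begin{equation}
\ell_\alpha(x)=\frac{x^\alpha-1}{\alpha},\qquad
\exp_{1-\alpha}(y)=[1+\alpha y]_+^{1/\alpha},
\end{equation}
with $\ell_0=\log$ and $\exp_1=\exp$. We set $0^{1/\alpha}=\infty$ for $\alpha<0$. Thus $\ell_\alpha$ is strictly increasing for every $\alpha$, and $\exp_{1-\alpha}:\R\to[0,\infty]$ is non-decreasing and inverts $\ell_\alpha$ on its range.

A \emph{frame} of $\bP$ is a pair $\bU\in\F^{m\times n}$, $\bV\in\F^{n\times n}$ with orthonormal columns that gives a singular value decomposition (SVD) $\bP=\bU\diag(\bm\sigma(\bP))\bV^H$. We use two classical facts.

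(F1) Von Neumann's inequality \cite{vN} states that
\begin{equation}
D_\angle(\bP,\bQ):=\sum_{i=1}^n\sigma_i(\bP)\sigma_i(\bQ)-\langle\bP,\bQ\rangle\ge0 .
\label{eq:vN}
\end{equation}
Equality holds if and only if $\bP$ and $\bQ$ have a common frame \cite{Lewis,LS}.

(F2) For $\mathbf z\in\R^n$, the matrix $\bU\diag(\mathbf z)\bV^H$ is the same for all frames of $\bP$ if and only if $z_i=z_j$ whenever $\sigma_i(\bP)=\sigma_j(\bP)$, and $z_i=0$ whenever $\sigma_i(\bP)=0$. Indeed, under these conditions it is the generalized matrix function $\bP g(|\bP|)$, where $g(\sigma_i)=z_i/\sigma_i$ for $\sigma_i>0$ \cite{HB}. Otherwise it changes when two tied pairs of singular vectors are exchanged, or when the left singular vector of a zero singular value is negated.

\section{Alpha-Beta divergences and centroids for matrix arguments}

We begin with the known members of the family and with the obstacle to a direct matrix extension. We then define the matrix divergence, state the centroid theorem, and characterize the definition.

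\subsection{Scalars, vectors and positive definite matrices}

For $p,q>0$, all cases of the scalar divergence of \cite{AB} are covered by
\begin{equation}
d(p,q)=D_{AB}^{(\alpha,\beta)}(p,q)=\int_p^q\big(\ell_\alpha(t)-\ell_\alpha(p)\big)t^{\beta-1}\,dt ,
\label{eq:scalar}
\end{equation}
which is positive unless $p=q$. Let $I_{\alpha,\beta}=[0,\infty)$ if $\alpha>0$ and $\alpha+\beta>0$, and $I_{\alpha,\beta}=(0,\infty)$ otherwise. Then $d$ extends continuously to $p\in I_{\alpha,\beta}$, $q\in I_{\beta,\alpha}$, where it still vanishes only for $p=q$. Splitting the integral at a point $z\in I_{\alpha,\beta}\cap I_{\beta,\alpha}$ gives
\begin{align}
d(p,q)={}&d(p,z)+d(z,q)\nonumber\\
&+\big(\ell_\alpha(z)-\ell_\alpha(p)\big)\big(\ell_\beta(q)-\ell_\beta(z)\big).
\label{eq:three}
\end{align}
We denote by $\cM_{\alpha,\beta}$ the set of $m\times n$ matrices with singular values in $I_{\alpha,\beta}$. It consists either of all matrices or of those of full rank.

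With $\bp^{(\alpha)}=\|\bp\|^{\alpha-1}\bp$, the vector divergence of \cite{Cruces} is
\begin{equation}
d(\|\bp\|,\|\bq\|)+\|\bp\|^\alpha\|\bq\|^\beta-\langle\bp^{(\alpha)},\bq^{(\beta)}\rangle .
\label{eq:vector}
\end{equation}

For positive definite $\bA,\bS$ with decreasingly ordered eigenvalues $\sigma_i,\tau_i$, the divergence of \cite{Amari} is
\begin{align}
&D_{AB}^{(\alpha,\beta)}(\bA,\bS)
=\frac{\tr[\alpha\bA^{\alpha+\beta}+\beta\bS^{\alpha+\beta}-(\alpha+\beta)\bA^\alpha\bS^\beta]}{\alpha\beta(\alpha+\beta)}\nonumber\\
&\ =\sum_i\big[d(\sigma_i,\tau_i)+\ell_\alpha(\sigma_i)\ell_\beta(\tau_i)\big]-\tr[\ell_\alpha(\bA)\ell_\beta(\bS)],
\label{eq:pd}
\end{align}
where the second form includes the limiting cases.

\subsection{Limits of the direct extensions}

A matrix has two natural substitutes for the norm in (\ref{eq:vector}). The first is its polar factor $|\bP|$, which suggests
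\begin{align}
L_{\rm pol}(\bP,\bQ)={}&D_{AB}^{(\alpha,\beta)}(|\bP|,|\bQ|)+\tr(|\bP|^\alpha|\bQ|^\beta)\nonumber\\
&-\langle\bP|\bP|^{\alpha-1},\bQ|\bQ|^{\beta-1}\rangle .
\end{align}

\begin{proposition}\label{prop:polar}
For $n\ge2$, the function $L_{\rm pol}$ is non-negative on all pairs of full-rank matrices if and only if $0\le\alpha\beta\le2$.
\end{proposition}

The proof is in Appendix~\ref{app:polar}. The range excludes the IS divergence $(1,-1)$, the Pearson divergence $(2,-1)$ and their duals.

The second substitute is the vector of singular values, for which the Euclidean divergence splits into two non-negative parts:
\begin{equation}
\tfrac12\|\bP-\bQ\|_F^2=\tfrac12\|\bm\sigma(\bP)-\bm\sigma(\bQ)\|^2+D_\angle(\bP,\bQ).
\label{eq:euclid}
\end{equation}
Here one would like to raise the singular values in (\ref{eq:vN}) to the powers $\alpha$ and $\beta$. A negative power, however, reverses their order. For $\bP=\diag(2,1)$ and $\bQ=\diag(1,2)$ the resulting expression is $(2^\alpha-1)(2^\beta-1)$, which is negative for $\alpha\beta<0$ and zero for $\alpha\beta=0$.

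\subsection{Alpha-beta divergence for rectangular matrices}

To preserve the order, we apply the power only to the smallest singular value, and measure the distance of the others from it with the increasing function $\ell_\alpha$.

\begin{definition}\label{def:main}
Let $\bP\in\cM_{\alpha,\beta}$ have singular values $\bm\sigma$ and a frame $(\bU,\bV)$. Its $\alpha$-representation is $\bP\rep\alpha=\bU\diag(\bm\varphi_\alpha(\bm\sigma))\bV^H$, where
\begin{equation}
\varphi_{\alpha,i}(\bm\sigma)=\sigma_n^\alpha+\ell_\alpha(\sigma_i)-\ell_\alpha(\sigma_n).
\label{eq:phi}
\end{equation}
The alpha-beta divergence of $\bP$ and $\bQ\in\cM_{\beta,\alpha}$ is
\begin{equation}
D^{(\alpha,\beta)}(\bP,\bQ)=\sum_{i=1}^n d\big(\sigma_i(\bP),\sigma_i(\bQ)\big)+D_\angle(\bP\rep\alpha,\bQ\rep\beta).
\label{eq:def}
\end{equation}
\end{definition}

The vector $\bm\varphi_\alpha(\bm\sigma)$ is non-negative and non-increasing, and it has the same ties and zeros as $\bm\sigma$. By (F2), $\bP\rep\alpha$ is well defined, and its singular values are $\bm\varphi_\alpha(\bm\sigma)$. Applying (F2) also to $\bP\rep\alpha$ shows that
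\begin{equation}
\bP\text{ and }\bP\rep\alpha\text{ have exactly the same frames.}
\label{eq:frames}
\end{equation}

\begin{proposition}
For every $(\alpha,\beta)\in\R^2$ we have $D^{(\alpha,\beta)}(\bP,\bQ)\ge0$, with equality if and only if $\bP=\bQ$.
\end{proposition}

Both terms of (\ref{eq:def}) are non-negative. The first vanishes exactly when $\bP$ and $\bQ$ have the same singular values. By (F1) and (\ref{eq:frames}), the second vanishes exactly when they have a common frame. This proves the proposition.

\begin{proposition}\label{prop:consistent}
The divergence (\ref{eq:def}) equals (\ref{eq:vector}) for $n=1$, and $\frac12\|\bP-\bQ\|_F^2$ for $\alpha=\beta=1$. If $\bW$ has orthonormal columns and $\bA,\bS$ are positive definite, then
\begin{equation}
D^{(\alpha,\beta)}(\bW\bA,\bW\bS)=D_{AB}^{(\alpha,\beta)}(\bA,\bS).
\label{eq:pdconsistent}
\end{equation}
On full-rank matrices it is jointly continuous in $(\alpha,\beta,\bP,\bQ)$.
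\end{proposition}

The first two claims follow from $\bp\rep\alpha=\bp^{(\alpha)}$, $\bP\rep1=\bP$ and (\ref{eq:euclid}). For the others, observe that
\begin{equation}
(\bW\bA)\rep\alpha=\bW\big[\ell_\alpha(\bA)+(\sigma_n^\alpha-\ell_\alpha(\sigma_n))\bI\big].
\label{eq:polarform}
\end{equation}
The multiples of $\bI$ cancel between the two terms of $D_\angle$, which leaves (\ref{eq:pd}). Continuity follows from (\ref{eq:polarform}) with $\bA=|\bP|$ and $\bW=\bP|\bP|^{-1}$.

Table~\ref{tab} lists the main special cases, together with the symmetries that follow directly from the definition.

\begin{table}
\caption{Special cases and symmetries of the matrix divergence}
\label{tab}
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lcl}
\toprule
Arguments & $(\alpha,\beta)$ & $D^{(\alpha,\beta)}(\bP,\bQ)$\\
\midrule
Arbitrary & $(1,1)$ & $\frac12\|\bP-\bQ\|_F^2$\\[2pt]
One column & any & vector divergence (\ref{eq:vector})\\[2pt]
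Orthonormal columns & any & $\frac12\|\bP-\bQ\|_F^2$\\[2pt]
Positive diagonal & any & $\sum_i d(p_{ii},q_{ii})$\\[2pt]
Positive definite & $(1,0)$ & $\tr[\bP(\log\bP-\log\bQ)-\bP+\bQ]$\\[2pt]
 & $(1,-1)$ & $\tr(\bP\bQ^{-1})-\log\det(\bP\bQ^{-1})-n$\\[2pt]
 & $(\frac12,\frac12)$ & $2\|\bP^{1/2}-\bQ^{1/2}\|_F^2$\\[2pt]
 & $(0,0)$ & $\frac12\|\log\bP-\log\bQ\|_F^2$\\
\midrule
Duality & \multicolumn{2}{l}{$D^{(\beta,\alpha)}(\bQ,\bP)=D^{(\alpha,\beta)}(\bP,\bQ)$}\\[2pt]
Scaling, $c\ne0$ & \multicolumn{2}{l}{$D^{(\alpha,\beta)}(c\bP,c\bQ)=|c|^{\alpha+\beta}D^{(\alpha,\beta)}(\bP,\bQ)$}\\[2pt]
Unitary $\bU,\bV$ & \multicolumn{2}{l}{$D^{(\alpha,\beta)}(\bU\bP\bV,\bU\bQ\bV)=D^{(\alpha,\beta)}(\bP,\bQ)$}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Centroids of a random matrix}

Let $\bX$ be a random matrix in $\cM_{\alpha,\beta}$, with mean distortion
\begin{equation}
\cD(\bC)=E[D^{(\alpha,\beta)}(\bX,\bC)],\qquad\bC\in\cM_{\beta,\alpha}.
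\end{equation}
We assume only that $\cD$ is finite at some matrix of full rank, as it always is for a finite sample. The following statistics are then finite:
\begin{align}
\bB&=E[\bX\rep\alpha],\qquad b_i=\sigma_i(\bB),\\
\Delta&=E\big[\|\bX\rep\alpha\|_*\big]-\|\bB\|_*\ \ge0,\\
\kappa&=(1-\alpha)E[\ell_\alpha(\sigma_n(\bX))]-1 .
\end{align}
The scalar $\Delta$ is the Jensen gap of the nuclear norm. We distribute the volume $(1-\beta)\Delta$ over the levels $b_i$ as follows. For $\beta<1$ it is poured in by water-filling,
\begin{equation}
s_i=\max\{b_i,w\},\quad
w=\min_{1\le k\le n}\frac{(1-\beta)\Delta+\sum_{j\ge k}b_j}{n-k+1},
\label{eq:fill}
\end{equation}
and for $\beta\ge1$ it is drained from the lowest level,
\begin{equation}
s_i=b_i\quad(i<n),\qquad s_n=b_n-(\beta-1)\Delta .
\label{eq:drain}
\end{equation}

\begin{theorem}\label{thm:main}
Let $(\alpha,\beta)\in\R^2$ and $\tau_i^\star=\exp_{1-\alpha}(s_i+\kappa)$.
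\begin{enumerate}
\item[(a)] If every $\tau_i^\star$ lies in $I_{\beta,\alpha}$, the minimizers of $\cD$ are exactly the matrices
\begin{equation}
\bC_\star^{(\alpha,\beta)}=\bU\diag(\tau_1^\star,\dots,\tau_n^\star)\bV^H ,
\label{eq:centroid}
\end{equation}
where $(\bU,\bV)$ is a frame of $\bB$. Otherwise $\cD$ has no minimizer.
\item[(b)] Suppose that $\bX$ has full rank with positive probability. Then $\cD$ has no minimizer if and only if
\begin{equation}
\alpha<0,\quad\beta<0\quad\text{and}\quad\alpha\beta\Delta\ge E[\tr|\bX|^\alpha].
\label{eq:noexist}
\end{equation}
\item[(c)] Let the singular values of $\bC$ be confined to a non-empty interval $J\subseteq I_{\beta,\alpha}$, $J\ne\{0\}$. Then (a) holds with $J$ in place of $I_{\beta,\alpha}$ and with each $\tau_i^\star$ clipped to $[\inf J,\sup J]$.
\item[(d)] Let $0\in I_{\beta,\alpha}$ and $1\le k<n$. The minimizers among the matrices of rank at most $k$ are given by (\ref{eq:centroid}), with $\tau_i^\star$ replaced by $\exp_{1-\alpha}(b_i+\kappa)$ for $i\le k$ and by $0$ for $i>k$.
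\item[(e)] In (a), (c) and (d), a minimizer with singular values $\mathbf z$ is unique if and only if $z_i=z_j$ whenever $b_i=b_j$, and $z_i=0$ whenever $b_i=0$.
\end{enumerate}
The left-sided centroids, which minimize $E[D^{(\alpha,\beta)}(\bC,\bX)]$, are obtained by exchanging $\alpha$ and $\beta$ throughout.
\end{theorem}

Appendix~\ref{app:centroid} contains the proof, which rests on an exact decomposition of the excess distortion into non-negative terms.

For $\alpha\ne0$ the singular values of the centroid are
\begin{equation}
\tau_i^\star=\big[\alpha s_i+(1-\alpha)E[\sigma_n(\bX)^\alpha]\big]_+^{1/\alpha}.
\label{eq:explicit}
\end{equation}
The singular vectors come from $\bB$ and depend only on $\alpha$. The hyperparameter $\beta$ decides how the misalignment $\Delta$ acts on the spectrum. Lowering $\beta$ below $1$ lifts the weakest modes to a common level, whereas raising it above $1$ shrinks the weakest mode alone. By (e), a full-rank centroid in (a) fails to be unique in just two situations: when $\bB$ is rank deficient, and when $\beta>1$, $\Delta>0$ and $b_{n-1}=b_n$.

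As an illustration, let $\alpha=1$ and let $\bX=\diag(3,2\omega,\omega)$, where $\omega=e^{\pm\mathrm i\pi/3}$ with equal probabilities. Then $\bB=\diag(3,1,\frac12)$, $\Delta=\frac32$ and $\tau_i^\star=[s_i]_+$. The centroid is $\diag(3,1,0)$ for $\beta=2$, the mean $\bB$ for $\beta=1$, $\diag(3,\frac32,\frac32)$ in the KL case $\beta=0$, and $\diag(3,\frac94,\frac94)$ in the IS case $\beta=-1$.

\subsection{Vector and positive definite centroids}

For $n=1$ and $\bx\neq\mathbf 0$, put $\xi=\Delta/E[\|\bx\|^\alpha]$, and let $M_\alpha=\exp_{1-\alpha}(E[\ell_\alpha(\|\bx\|)])$ be the power mean of the norms. Both (\ref{eq:fill}) and (\ref{eq:drain}) give $s_1=E[\|\bx\|^\alpha](1-\beta\xi)$. When $E[\bx^{(\alpha)}]\ne\mathbf0$, formula (\ref{eq:centroid}) therefore becomes
\begin{equation}
M_\alpha\exp_{1-\alpha}(-\beta\xi)\,\frac{E[\bx^{(\alpha)}]}{\|E[\bx^{(\alpha)}]\|},
\end{equation}
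which is the centroid of \cite[Theorem~1]{Cruces}, now for an arbitrary distribution.

That theorem asserts a unique solution without qualification, and parts (b) and (e) supply the two exceptions. If $E[\bx^{(\alpha)}]=\mathbf0$ and $0<\tau_1^\star<\infty$, every vector of norm $\tau_1^\star$ is a centroid. If $\alpha,\beta<0$ and $\alpha\beta\xi\ge1$, there is none. For instance, take $\alpha=\beta=-2$ and $x=e^{\pm\mathrm i\pi/3}$ with equal probabilities. The least distortion on the circle $|c|=\tau$ is $(1+\tau^{-2})^2/8$, which decreases strictly with $\tau$.

If $\bX$ is positive definite, so is $\bX\rep\alpha$. The nuclear norm is then a trace, so $\Delta=0$ and $s_i=b_i$. By (\ref{eq:polarform}), $\bB+\kappa\bI=E[\ell_\alpha(\bX)]$. We recover the power mean $(E[\bX^\alpha])^{1/\alpha}$ associated with \cite{Amari}, or $\exp E[\log\bX]$ for $\alpha=0$, and it remains the only minimizer when non-Hermitian competitors are allowed.

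Finally, for $\alpha=\beta=1$, part (d) gives the truncated SVD of $E[\bX]$ \cite{EY}, and part (c) with $J=\{1\}$ gives its orthonormal polar factor \cite{FH}.

\subsection{Characterization of the extension}

The vector divergence (\ref{eq:vector}) is a function of the two norms minus an inner product of transformed arguments. The matrix families with the same structure are
\begin{align}
L^{(\alpha,\beta)}(\bP,\bQ)={}&h^{(\alpha,\beta)}(\bm\sigma(\bP),\bm\sigma(\bQ))\nonumber\\
&-\langle\Phi_\alpha(\bP),\Phi_\beta(\bQ)\rangle ,
\label{eq:class}
\end{align}
where $\bP,\bQ$ have full rank and the maps $\Phi_\gamma$, with values in $\F^{m\times n}$, satisfy $\Phi_\gamma(\bU\bP\bV)=\bU\Phi_\gamma(\bP)\bV$ for unitary $\bU,\bV$. In such a family, the singular vectors of the data enter the mean distortion through a single matrix average. No regularity of $h$ or $\Phi$ is assumed. Let $\bW_0$ consist of the first $n$ columns of $\bI_m$, and let $\bP^\sharp=\bP(\bP^H\bP)^{-1}$.

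\begin{theorem}\label{thm:unique}
Let $n\ge2$ and fix $k\in\{1,\dots,n\}$. Suppose that a family (\ref{eq:class}) satisfies, for all $(\alpha,\beta)\in\R^2$:
\begin{enumerate}
\item[(i)] $L^{(\alpha,\beta)}\ge0$;
\item[(ii)] $L^{(\alpha,\beta)}(\bW_0\bA,\bW_0\bS)=D_{AB}^{(\alpha,\beta)}(\bA,\bS)$ for positive definite $\bA,\bS$;
\item[(iii)] if $\bP=\bW_0\diag(\bm\sigma)$ and $\bQ=\bW_0\diag(\bm\tau)$, with $\bm\sigma,\bm\tau$ positive and non-increasing, then negating the $k$th column of $\bP$ raises $L^{(\alpha,\beta)}(\bP,\bQ)$ by $2\sigma_k^\alpha\tau_k^\beta$, as in (\ref{eq:vector}).
\end{enumerate}
Then either $k=n$ and $L^{(\alpha,\beta)}=D^{(\alpha,\beta)}$, or $k=1$ and
\begin{equation}
L^{(\alpha,\beta)}(\bP,\bQ)=D^{(-\alpha,-\beta)}(\bP^\sharp,\bQ^\sharp).
\label{eq:mirror}
\end{equation}
Both families satisfy (i)--(iii), and only the first equals $\frac12\|\bP-\bQ\|_F^2$ at $\alpha=\beta=1$.
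\end{theorem}

The proof is in Appendix~\ref{app:unique}. Within the class (\ref{eq:class}), the special role of $\sigma_n$ in Definition~\ref{def:main} is thus forced. The theorem also accounts for two features of \cite{Cruces} that are lost when $n\ge2$. Inversion exchanges the two families instead of preserving each of them. Moreover, (iii) cannot hold for two different indices, so no non-negative family (\ref{eq:class}) that satisfies (ii) can agree with the separable complex divergence of \cite{Cruces} on all diagonal matrices.

\onecolumn
\appendices

\section{Derivation of the centroids}
\label{app:centroid}

We prove Theorem~\ref{thm:main}. Write $\sigma_i=\sigma_i(\bX)$ and $\tau_i=\sigma_i(\bC)$. Since $x^\gamma=1+\gamma\ell_\gamma(x)$, definition (\ref{eq:phi}) can be rewritten as
\begin{equation}
\varphi_{\gamma,i}(\bm\sigma)=1+\ell_\gamma(\sigma_i)+(\gamma-1)\ell_\gamma(\sigma_n).
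\label{eq:affine}
\end{equation}
The closed form comes from the fact that this expression is affine in the variables $\ell_\gamma(\sigma_i)$.

\emph{Step 1: integrability.} Let $\cD(\bC_0)<\infty$ with $\bC_0$ of full rank, and let $z=\sigma_i(\bC_0)>0$. Then $E[d(\sigma_i,z)]<\infty$. Apply (\ref{eq:three}) with $q=2z$ and with $q=z/2$. Its left side is non-negative, and $\ell_\beta(q)-\ell_\beta(z)$ has opposite signs in the two cases. Hence $|\ell_\alpha(p)|\le c\,(1+d(p,z))$, with $c$ independent of $p$. It follows that every $\ell_\alpha(\sigma_i)$ is integrable. By (\ref{eq:affine}) so is $\bX\rep\alpha$, and by (\ref{eq:three}) so is $d(\sigma_i,q)$ for every $q\in I_{\beta,\alpha}$. Thus $\cD$ is finite on $\cM_{\beta,\alpha}$.

Put $a_i=E[\varphi_{\alpha,i}(\bm\sigma)]$. Then
\begin{equation}
a_i+\kappa=E[\ell_\alpha(\sigma_i)],\qquad
\sum_{i=1}^n(a_i-b_i)=\Delta,\qquad
\sum_{i=1}^k(a_i-b_i)\ge0\quad(1\le k\le n).
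\label{eq:moments}
\end{equation}
The first relation follows from (\ref{eq:affine}) and the second is the definition of $\Delta$. The third is Jensen's inequality for the Ky Fan norm $\sum_{i\le k}\sigma_i(\cdot)$.

\emph{Step 2: separation of the frames.} With $z=1$, identity (\ref{eq:three}) reads $d(p,q)=d(p,1)+d(1,q)-\ell_\alpha(p)\ell_\beta(q)$. Therefore
\[
E[d(\sigma_i,\tau_i)]=E[d(\sigma_i,1)]+d(1,\tau_i)-(a_i+\kappa)\ell_\beta(\tau_i).
\]
By (\ref{eq:affine}) and (\ref{eq:moments}), the mean angular term is
\begin{align*}
E[D_\angle(\bX\rep\alpha,\bC\rep\beta)]
&=D_\angle(\bB,\bC\rep\beta)+\sum_i(a_i-b_i)\varphi_{\beta,i}(\bm\tau)\\
&=D_\angle(\bB,\bC\rep\beta)+\Delta+\sum_i(a_i-b_i)\ell_\beta(\tau_i)+(\beta-1)\Delta\,\ell_\beta(\tau_n).
\end{align*}
Adding these, with the constant $K_0=\Delta+\sum_iE[d(\sigma_i,1)]$, gives
\begin{equation}
\cD(\bC)=K_0+D_\angle(\bB,\bC\rep\beta)+\sum_{i=1}^n\big[d(1,\tau_i)-(b_i+\kappa)\ell_\beta(\tau_i)\big]-(1-\beta)\Delta\,\ell_\beta(\tau_n).
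\label{eq:risk}
\end{equation}

\emph{Step 3: water-filling.} The last term of (\ref{eq:risk}) may push $\tau_n$ against the constraint $\tau_1\ge\dots\ge\tau_n$. We absorb it by the pooling device of isotonic regression \cite{Barlow}. The levels $s_i$ satisfy
\begin{equation}
s_1\ge\dots\ge s_n,\qquad
\sum_{i=1}^n(s_i-b_i)=(1-\beta)\Delta,\qquad
s_i\ge b_i\ \text{ and }\ (s_i-b_i)(s_i-s_n)=0\quad(i<n).
\label{eq:levels}
\end{equation}
For $\beta\ge1$ this is immediate from (\ref{eq:drain}). For $\beta<1$, each quotient in (\ref{eq:fill}) is at least $b_n$, so $s_n=w$. Since $w-b_i$ is non-decreasing in $i$ and $w-b_n\ge0$,
\[
\sum_i(s_i-b_i)=\sum_i[w-b_i]_+=\max_{1\le k\le n}\sum_{i\ge k}(w-b_i)=(1-\beta)\Delta,
\]
where the last equality restates the definition of $w$. The other relations in (\ref{eq:levels}) follow from $s_i=\max\{b_i,w\}$. Using the sum rule in (\ref{eq:levels}), we rewrite (\ref{eq:risk}) as
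\begin{equation}
\cD(\bC)=K_0+D_\angle(\bB,\bC\rep\beta)+\sum_{i=1}^n\big[d(1,\tau_i)-(s_i+\kappa)\ell_\beta(\tau_i)\big]+\sum_{i<n}(s_i-b_i)\big(\ell_\beta(\tau_i)-\ell_\beta(\tau_n)\big).
\label{eq:risk2}
\end{equation}

\emph{Step 4: a scalar problem.} Let $J$ be as in (c), let $y\in\R$, and let $z$ be $\exp_{1-\alpha}(y)$ clipped to $[\inf J,\sup J]$. Assume that $z\in J$. If $z=0$, then $\exp_{1-\alpha}(y)=0$ because $J\ne\{0\}$, and so $\alpha>0$. In that case $0\in I_{\beta,\alpha}$ also gives $\alpha+\beta>0$. Hence $z\in I_{\alpha,\beta}\cap I_{\beta,\alpha}$ in all cases, and (\ref{eq:three}) with $p=1$ yields, for $\tau\in J$,
\begin{equation}
\big[d(1,\tau)-y\ell_\beta(\tau)\big]-\big[d(1,z)-y\ell_\beta(z)\big]
=d(z,\tau)+\big(\ell_\alpha(z)-y\big)\big(\ell_\beta(\tau)-\ell_\beta(z)\big).
\label{eq:oned}
\end{equation}
The last product is non-negative. Indeed, if $\ell_\alpha(z)>y$, then $z=0$ or $z>\exp_{1-\alpha}(y)$, and in either case $z=\min J\le\tau$. If $\ell_\alpha(z)<y$, then $z<\exp_{1-\alpha}(y)$, so $z=\max J\ge\tau$. Consequently $z$ is the only minimizer of $d(1,\tau)-y\ell_\beta(\tau)$ on $J$.

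\emph{Step 5: parts (a) and (c).} Part (a) is the case $J=I_{\beta,\alpha}$ of (c). Let $z_i$ be the clipped value of $\tau_i^\star$, and suppose first that all $z_i$ lie in $J$. They are non-increasing. Let $\bC_J=\bU\diag(\mathbf z)\bV^H$ for a frame $(\bU,\bV)$ of $\bB$. At $\bC=\bC_J$ the angular term of (\ref{eq:risk2}) vanishes. So does the last sum, because $s_i>b_i$ implies $s_i=s_n$ and hence $z_i=z_n$. For any $\bC$ with singular values in $J$, (\ref{eq:risk2}) and (\ref{eq:oned}) now give
\begin{align}
\cD(\bC)-\cD(\bC_J)={}&D_\angle(\bB,\bC\rep\beta)+\sum_{i=1}^nd(z_i,\tau_i)+\sum_{i<n}(s_i-b_i)\big(\ell_\beta(\tau_i)-\ell_\beta(\tau_n)\big)\nonumber\\
&+\sum_{i=1}^n\big(\ell_\alpha(z_i)-s_i-\kappa\big)\big(\ell_\beta(\tau_i)-\ell_\beta(z_i)\big).
\label{eq:excess}
\end{align}
All four terms are non-negative, so $\bC_J$ is a minimizer. Conversely, at any minimizer the first two terms vanish. Then $\bm\tau=\mathbf z$, and by (F1) and (\ref{eq:frames}) the matrices $\bC$ and $\bB$ have a common frame. Thus every minimizer has the stated form.

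It remains to show that the existence of a minimizer $\bC$ forces $z_i\in J$ for all $i$. Choose increasing compact intervals $J_r\ne\{0\}$ that contain all $\sigma_i(\bC)$ and have union $J$. Clipping to $J_r$ always gives a point of $J_r$, so the case already proved applies to $J_r$. Since $\bC$ is also a minimizer for $J_r$, the value $\sigma_i(\bC)$ equals $\tau_i^\star$ clipped to $J_r$. Letting $r\to\infty$ gives $z_i=\sigma_i(\bC)\in J$.

\emph{Step 6: part (b).} If $\alpha=0$, every $\tau_i^\star$ lies in $(0,\infty)$. If $\alpha,\beta>0$, every $\tau_i^\star$ lies in $[0,\infty)=I_{\beta,\alpha}$. If $\alpha>0$ and $\beta\le0$, then (\ref{eq:moments}) gives, for each $k$,
\[
(1-\beta)\Delta+\sum_{j\ge k}b_j\ \ge\ \Delta+\sum_{j\ge k}b_j\ =\ \sum_{j<k}(a_j-b_j)+\sum_{j\ge k}a_j\ \ge\ (n-k+1)a_n .
\]
Hence $w\ge a_n$, and $\infty>\tau_i^\star\ge\exp_{1-\alpha}(a_n+\kappa)=(E[\sigma_n^\alpha])^{1/\alpha}>0$. By (a), a minimizer exists in these three cases.

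Now let $\alpha<0$. Every $\tau_i^\star$ is positive, and it is finite exactly when $t_i=1+\alpha(s_i+\kappa)$ is positive. We have $t_1\le\dots\le t_n$. By (\ref{eq:moments}) and (\ref{eq:levels}), $\sum_is_i=\sum_ia_i-\beta\Delta$, so that
\[
\sum_it_i=E[\tr|\bX|^\alpha]-\alpha\beta\Delta .
\]
If $s_1\le b_1$, then $s_1\le a_1$ and $t_1\ge1+\alpha(a_1+\kappa)=E[\sigma_1^\alpha]>0$. If $s_1>b_1$, then $\beta<1$ and all $s_i$ equal $w$, so all $t_i$ coincide. In both cases, all the $t_i$ are positive if and only if their sum is positive. The sum is always positive for $\beta\ge0$, and for $\beta<0$ it fails to be so exactly under (\ref{eq:noexist}).

\emph{Step 7: parts (d) and (e).} If the rank of $\bC$ is at most $k<n$, then $\tau_{k+1}=\dots=\tau_n=0$. The terms of the sum in (\ref{eq:risk}) with $i>k$ are then constant, as is the last term. For $i\le k$, the values $z_i=\exp_{1-\alpha}(b_i+\kappa)$ are non-increasing. They are finite, because $b_i\le a_1$ and $\exp_{1-\alpha}(a_1+\kappa)$ is the power mean of $\sigma_1$. By Step 4 with $J=[0,\infty)$, each $z_i$ is the only minimizer of the corresponding term of (\ref{eq:risk}). The angular term vanishes exactly when $\bC$ and $\bB$ have a common frame, and (d) follows.

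In (a), (c) and (d), the minimizers are the matrices $\bU\diag(\mathbf z)\bV^H$, where $\mathbf z$ is fixed and $(\bU,\bV)$ ranges over the frames of $\bB$. Part (e) is therefore (F2). The statement on left-sided centroids follows from $D^{(\alpha,\beta)}(\bC,\bX)=D^{(\beta,\alpha)}(\bX,\bC)$. \hfill$\blacksquare$

\section{Range of the polar extension}
\label{app:polar}

We prove Proposition~\ref{prop:polar}. Write the polar decompositions as $\bP=\bU_P|\bP|$ and $\bQ=\bU_Q|\bQ|$, with singular values $\bm\sigma$ and $\bm\tau$. Put
\[
\bA=|\bP|^\alpha,\qquad\bS=|\bQ|^\beta,\qquad\bW=\bU_Q^H\bU_P,\qquad T=\tr(\bA\bS),\qquad K=\sum_i\sigma_i^\alpha\tau_i^\beta .
\]
The matrix $\bW$ is a contraction, and the inner product in $L_{\rm pol}$ equals $\re\tr(\bS\bW\bA)$. If $\alpha\beta=0$, one of $\bA,\bS$ is the identity, so $\re\tr(\bS\bW\bA)\le T$. Since $D_{AB}^{(\alpha,\beta)}\ge0$ by (\ref{eq:pdconsistent}), we get $L_{\rm pol}\ge0$. If $\alpha\beta\ne0$, then (\ref{eq:pd}) gives
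\begin{equation}
L_{\rm pol}(\bP,\bQ)=\sum_id(\sigma_i,\tau_i)+\frac{K-T}{\alpha\beta}+T-\re\tr(\bS\bW\bA).
\label{eq:Lpol}
\end{equation}

Let $0<\alpha\beta\le2$. The sequences $\sigma_i^\alpha$ and $\tau_i^\beta$ are ordered in the same way, and $\sigma_i(\bW\bA\bW^H)\le\sigma_i(\bA)$. Hence (F1) gives $T\le K$ and $\tr(\bS\bW\bA\bW^H)\le K$. As in the Araki-Yamagami inequality \cite{AY}, we use Cauchy-Schwarz:
\[
\re\tr(\bS\bW\bA)=\langle\bS^{1/2}\bW\bA^{1/2},\bS^{1/2}\bA^{1/2}\rangle\le\sqrt{KT}\le\tfrac12(K+T).
\]
Therefore $L_{\rm pol}\ge(K-T)\big(\frac1{\alpha\beta}-\frac12\big)\ge0$.

For $\alpha\beta\notin[0,2]$ it suffices to find a real $2\times2$ counterexample, since appending a common identity block and zero rows leaves $L_{\rm pol}$ unchanged. Let $0<x<1$, and let $\mathbf R_\theta$ be the rotation by $\theta$. Take $\bQ=\mathbf R_\theta\diag(1,x)\mathbf R_\theta^T$ and $\bP=\bW\diag(1,x)$, where $\bW$ is a rotation. With $g=(1-x^\alpha)(1-x^\beta)$, we have $K=1+x^{\alpha+\beta}$ and $T=K-g\sin^2\theta$. The two off-diagonal entries of $\bA\bS$ differ by $\pm g\sin\theta\cos\theta$, so the maximum of $\tr(\bW\bA\bS)$ over rotations is $(T^2+g^2\sin^2\theta\cos^2\theta)^{1/2}$. For the maximizing rotation, (\ref{eq:Lpol}) becomes
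\[
L_{\rm pol}=\frac{g}{\alpha\beta}\Big(1-\frac{\alpha\beta\,g}{2K}\Big)\theta^2+O(\theta^4),
\qquad\text{where}\quad\frac g{\alpha\beta}>0\quad\text{and}\quad\frac gK=1-\frac{x^\alpha+x^\beta}{1+x^{\alpha+\beta}} .
\]
As $x\to0$, the ratio $g/K$ tends to $1$ if $\alpha\beta>0$ and to $-\infty$ if $\alpha\beta<0$. In both cases $\alpha\beta g/(2K)>1$ for small $x$. Fixing such an $x$ and taking $\theta\ne0$ small gives $L_{\rm pol}<0$. \hfill$\blacksquare$

\section{Determination of the admissible families}
\label{app:unique}

We prove Theorem~\ref{thm:unique}, using the following observation. Suppose that numbers $u_\nu\in\F$ and $r_\nu\in\R$, with some $r_{\nu_0}\ne0$, satisfy $\re(u_\nu\overline{u_{\nu'}})=r_\nu r_{\nu'}$ for all $\nu,\nu'$. Then $u_\nu=\lambda r_\nu$ for a constant $\lambda$ of modulus one. To see this, set $\lambda=u_{\nu_0}/r_{\nu_0}$ and expand $|u_\nu-\lambda r_\nu|^2=r_\nu^2-2r_\nu^2+r_\nu^2=0$.

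\emph{Step 1: diagonal form.} The matrix $\bW_0\diag(\bm\sigma)$ is unchanged when its $j$th row and $j$th column are both negated, for any $j\le n$. The same must hold for its image under $\Phi_\gamma$, so that image is $\bW_0\diag(\mathbf f_\gamma(\bm\sigma))$ for some $\mathbf f_\gamma(\bm\sigma)\in\F^n$. It follows that $\Phi_\gamma(\bP)=\bU\diag(\mathbf f_\gamma(\bm\sigma(\bP)))\bV^H$ for every frame $(\bU,\bV)$ of $\bP$.

\emph{Step 2: the entry $k$.} Condition (iii) says that $\re\big(f_{\alpha,k}(\bm\sigma)\overline{f_{\beta,k}(\bm\tau)}\big)=\sigma_k^\alpha\tau_k^\beta$. By the observation, with $\nu=(\gamma,\bm\sigma)$, we have $f_{\gamma,k}(\bm\sigma)=\rho\,\sigma_k^\gamma$ for a constant $\rho$ of modulus one. Multiplying all the maps $\Phi_\gamma$ by $\bar\rho$ does not change $L$, so we may take $\rho=1$.

\emph{Step 3: the other entries.} Apply (ii) to $\bA=\diag(\bm\sigma)$ and $\bS=\diag(\bm\tau)$, and again with the diagonal entries $i$ and $j$ of $\bS$ exchanged. The term $h$ is the same in both cases. Subtracting and using (\ref{eq:pd}) gives
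\begin{equation}
\re\Big[\big(f_{\alpha,i}(\bm\sigma)-f_{\alpha,j}(\bm\sigma)\big)\overline{\big(f_{\beta,i}(\bm\tau)-f_{\beta,j}(\bm\tau)\big)}\Big]
=\big(\ell_\alpha(\sigma_i)-\ell_\alpha(\sigma_j)\big)\big(\ell_\beta(\tau_i)-\ell_\beta(\tau_j)\big).
\label{eq:swap}
\end{equation}
Take $j=k\ne i$ and write $r_i=\ell_\gamma(\sigma_i)-\ell_\gamma(\sigma_k)$. The observation gives $f_{\gamma,i}-f_{\gamma,k}=\lambda_ir_i$, with constants $|\lambda_i|=1$. For distinct $i,j\ne k$, equation (\ref{eq:swap}) with $\alpha=\beta=\gamma$ and a strictly decreasing $\bm\tau=\bm\sigma$ reads $|\lambda_ir_i-\lambda_jr_j|^2=(r_i-r_j)^2$, where $r_ir_j\ne0$. Thus $\lambda_i=\lambda_j$, and there is a single $\lambda$ of modulus one such that
\[
f_{\gamma,i}(\bm\sigma)=\sigma_k^\gamma+\lambda\big(\ell_\gamma(\sigma_i)-\ell_\gamma(\sigma_k)\big)\qquad\text{for all }\gamma,\ i,\ \bm\sigma .
\]

\emph{Step 4: non-negativity.} By (ii), $L^{(\alpha,\beta)}(\bP,\bP)=0$ for $\bP=\bW_0\diag(\bm\sigma)$. Multiply the $i$th column of the first argument by $\omega\in\F$, $|\omega|=1$. Condition (i) gives $\re[(1-\omega)f_{\alpha,i}(\bm\sigma)\overline{f_{\beta,i}(\bm\sigma)}]\ge0$ for every such $\omega$, so $f_{\alpha,i}(\bm\sigma)\overline{f_{\beta,i}(\bm\sigma)}$ is real and non-negative. For $\sigma_k=1$, $\sigma_i=x\ne1$ and $\beta=0$ this means that
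\[
\big(1+\lambda\ell_\alpha(x)\big)\big(1+\bar\lambda\log x\big)\ge0 .
\]
At $\alpha=1$ the imaginary part of the product is $(x-1-\log x)\im\lambda$, and therefore $\lambda=\pm1$. At $\alpha=\lambda$ the first factor is $x^\lambda>0$, so $1+\lambda\log x\ge0$. If $k<n$, then $x=\sigma_n$ can be arbitrarily small, which excludes $\lambda=1$. If $k>1$, then $x=\sigma_1$ can be arbitrarily large, which excludes $\lambda=-1$. Only $(\lambda,k)=(1,n)$ and $(\lambda,k)=(-1,1)$ remain.

\emph{Step 5: identification.} Condition (ii) on diagonal matrices determines
\[
h^{(\alpha,\beta)}(\bm\sigma,\bm\tau)=\sum_i\big[d(\sigma_i,\tau_i)+f_{\alpha,i}(\bm\sigma)f_{\beta,i}(\bm\tau)\big].
\]
For $(\lambda,k)=(1,n)$ we have $\mathbf f_\gamma=\bm\varphi_\gamma$, and $L^{(\alpha,\beta)}$ is (\ref{eq:def}). For $(\lambda,k)=(-1,1)$, note that $\bP^\sharp=\bU\diag(\sigma_1^{-1},\dots,\sigma_n^{-1})\bV^H$ has smallest singular value $1/\sigma_1$, and that $\ell_{-\gamma}(1/x)=-\ell_\gamma(x)$. Hence $\Phi_\gamma(\bP)=(\bP^\sharp)\rep{-\gamma}$. The substitution $t\mapsto1/t$ in (\ref{eq:scalar}) gives $D_{AB}^{(-\alpha,-\beta)}(1/p,1/q)=D_{AB}^{(\alpha,\beta)}(p,q)$, and (\ref{eq:mirror}) follows.

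Conversely, both families are non-negative. They satisfy (ii) by Proposition~\ref{prop:consistent} and the identity $D_{AB}^{(-\alpha,-\beta)}(\bA^{-1},\bS^{-1})=D_{AB}^{(\alpha,\beta)}(\bA,\bS)$, and they satisfy (iii) because $f_{\gamma,k}(\bm\sigma)=\sigma_k^\gamma$. Finally, let $\alpha=\beta=1$, and compare $\bW_0\diag(\bm\sigma)$ with the same matrix after its last column is negated. The family (\ref{eq:mirror}) gives $2(2\sigma_1-\sigma_n)^2$, whereas the Euclidean divergence is $2\sigma_n^2$. These differ whenever $\sigma_1>\sigma_n$. \hfill$\blacksquare$

\end{document}
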